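# A Simple Algorithm for One-Sided Distribution-Free Junta Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that $k$-juntas can be tested in the distribution-free model, with one-sided error, using $O(k\log k+k/\epsilon)$ adaptive queries. This implies the $\tilde O(k)/\epsilon$ theorem stated in [Zha19] and matches the $\Omega(k\log k)$ lower bound of [Sağ18] for small constant $\epsilon$. The tester fixes one random partition of the variables, freezes the parts it has found relevant, and flips the other variables with probability slightly above $1/2$. An entropy inequality shows that it behaves like a tester that knows the relevant variables themselves. No earlier tester is used as a black box.

## 1 Introduction

A property tester decides from a few queries whether a function has a given property or is far from having it [BLR93, RS96]. One of the most studied properties is being a $k$-junta, that is, depending on at most $k$ variables [PRS02, FKR+04]. Under the uniform distribution, [Bla09] gave a one-sided tester with $O(k\log k+k/\epsilon)$ queries, and [Sağ18] proved that $\Omega(k\log k)$ queries are necessary.

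In the distribution-free model, distance is measured under an unknown distribution from which the tester can sample. Here [LCS+19] obtained $\tilde O(k^2)/\epsilon$ queries with one-sided error. Then [Bsh19] obtained $O((k/\epsilon)\log(k/\epsilon))$ queries with two-sided error, and asked whether one-sided error is possible at this cost.

Zhang [Zha19] stated a positive answer. His argument reuses random choices in a way that leaves a gap (Section 3.2). The revised version [Zha-r] keeps the near-linear bound for functions symmetric in their relevant variables, and proves $O(k^2\log(k+1)+k/\epsilon)$ in general. We know of no earlier complete proof of the original statement.

### 1.1 Our Main Results

**Theorem 1.** For all $k\ge1$ and $0<\epsilon\le1$ there is an adaptive algorithm that makes $O(k\log k+k/\epsilon)$ queries in the worst case and satisfies the following for every $f:\{0,1\}^n\to\{0,1\}$ and every distribution $\mathcal D$.

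- If $f$ is a $k$-junta, it always accepts.
- If $f$ is $\epsilon$-far from every $k$-junta under $\mathcal D$, it rejects with probability at least $2/3$.

Table 1: Adaptive junta testing for general Boolean functions

| Distribution | Source | Queries | Error |
|---|---|---|---|
| Uniform | [Bla09] | $O(k\log k+k/\epsilon)$ | one-sided |
| Uniform | [Sağ18] | $\Omega(k\log k)$ | either |
| Arbitrary | [LCS+19] | $\tilde O(k^2)/\epsilon$ | one-sided |
| Arbitrary | [Bsh19] | $O((k/\epsilon)\log(k/\epsilon))$ | two-sided |
| Arbitrary | [Zha-r] | $O(k^2\log(k+1)+k/\epsilon)$ | one-sided |
| Arbitrary | Theorem 1 | $O(k\log k+k/\epsilon)$ | one-sided |

### 1.2 Technical Overview

Suppose we knew the set $I$ of relevant variables found so far. We could draw $x\sim\mathcal D$ and flip a uniformly random subset of $[n]\setminus I$. If $f$ is far from juntas and $|I|\le k$, this changes $f$ with probability at least $\epsilon$. However, naming a variable costs $\log n$ queries.

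We therefore give each variable a random label from a set of size $\mathrm{poly}(k/\epsilon)$ and learn only the labels of the variables in $I$. We freeze every variable with one of these labels. We flip the others with a slightly raised probability, so that on average over the labelling the flipped set is exactly uniform outside $I$.

The labelling is fixed throughout the run, so a statement about its average is not enough. But the frozen variables outside $I$ form a very sparse random set, and a round outputs only a short list of labels. A short output carries almost no information about a sparse random set of its input bits. This lets us replace the real rounds by ideal ones, one at a time.

## 2 Preliminaries

For $x\in\{0,1\}^n$ and $A\subseteq[n]$, let $x^{(A)}$ be $x$ with the coordinates in $A$ flipped. For a list $J$, let $|J|$ be its length, counting repetitions. Maps act on lists entry by entry, and $\circ$ denotes concatenation. We write $d(Y,Y')$ for the total variation distance between the laws of $Y$ and $Y'$. The textbook facts we use are stated in the Appendix.

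**Definition 1.** A *block* is a pair $(B,z)$ with $B\subseteq[n]$ and $f(z)\ne f(z^{(B)})$. To *probe* a set $P\subseteq B$, draw a uniform $U\subseteq B$, put $y=z^{(U)}$, and query $f(y)$ and $f(y^{(P)})$. The probe is *positive* if the two values differ.

Every block contains a relevant variable, and a positive probe yields a new block $(P,y)$.

Given a block $(B,z)$, define $g(U)=(-1)^{f(z^{(U)})}$ and $\pi(S)=\hat g(S)^2$ for $U,S\subseteq B$. By Parseval's identity, $\pi$ is a probability distribution and $\mathbb E_U[g(U)g(U\triangle P)]=\sum_S\pi(S)(-1)^{|S\cap P|}$. Hence

$$\Pr[\text{a probe of }P\text{ is positive}]=\Pr_{S\sim\pi}\big[\,|S\cap P|\text{ is odd}\,\big].\tag{1}$$

**Definition 2.** The *leader* of a block $(B,z)$ is the smallest $\ell\in B$ maximizing $\pi(\{\ell\})$. The block is *special* if $\pi(\{\ell\})\ge7/8$.

Every block has a leader, whether or not it is special. Leaders are used only in the analysis.

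## 3 A tester for distribution-free juntas

### 3.1 Problem Statement

The tester may evaluate $f$ at any point and draw independent samples from $\mathcal D$. Each evaluation or sample counts as one query. The function $f$ is *$\epsilon$-far from every $k$-junta* if $\Pr_{x\sim\mathcal D}[f(x)\ne f'(x)]\ge\epsilon$ for all $k$-juntas $f'$. Throughout, we set

$$K=k+1,\qquad T=\lceil10K/\epsilon\rceil,\qquad r=T^5,\qquad q=\lceil256\ln r\rceil .$$

### 3.2 Overview of previous approaches

The distribution-free testers in Table 1 rest on the following observation from [LCS+19]. The constant and the proof given here are from [Bsh19].

**Lemma 1.** Suppose $f$ is $\epsilon$-far from every $k$-junta under $\mathcal D$, and $I\subseteq[n]$ has at most $k$ elements. For $x\sim\mathcal D$ and an independent uniform $R\subseteq[n]\setminus I$, we have $\Pr[f(x)\ne f(x^{(R)})]\ge\epsilon$.

*Proof.* The string $x^{(R)}$ agrees with $x$ on $I$. Outside $I$ it is a uniform string $w$ independent of $x$. For each fixed $w$, the function $x\mapsto f(x_I,w)$ is a $k$-junta, so it differs from $f$ with probability at least $\epsilon$. Now average over $w$. ∎

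The tester of [LCS+19] keeps disjoint blocks and splits them, using the tester of [Bla09], until $f$ is close to a literal on each. To draw $R$, it halves every block at random and finds the half containing the literal. Each trial therefore costs up to order $k$ queries.

To avoid this cost, [Zha19] stores the halves and reuses them. But Lemma 1 needs $R$ to be uniform given $I$, and the stored halves have already influenced which variables belong to $I$. This dependence is pointed out in [Zha-r].

### 3.3 The Algorithm

We use two subroutines, described in Section 4. Split breaks a block into at most $k+1$ disjoint blocks. FindLabel finds the label of the leader of a special block.

**Algorithm 1: Distribution-Free Junta Testing**

1. Choose a uniformly random labelling $h:[n]\to[r]$. Let $J$ be the empty list.
2. Perform $T$ rounds as follows, going to step 3 early if $|J|>k$ at the end of a round.
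   - (a) Let $\delta$ be the number of distinct entries of $J$ divided by $r$. Form $R$ by including each $i$ with $h(i)\notin J$ independently with probability $\frac1{2(1-\delta)}$.
   - (b) Draw $x\sim\mathcal D$. If $f(x)=f(x^{(R)})$, end the round.
   - (c) Run Split$(R,x)$. If it returns $k+1$ blocks, **reject**.
   - (d) Run FindLabel on each returned block and append the results to $J$. If a call fails, **accept**.
3. **Reject** if $J$ has more than $k$ distinct entries. Otherwise **accept**.

Only $h$ and $J$ survive from one round to the next. No blocks or tables of halves are kept.

Freezing the relevant parts of a random partition is the strategy of [Bla09]. The new ingredients are the bias in step 2(a) and its analysis in Section 5.1.

## 4 Subroutines for finding relevant blocks

### 4.1 Subroutine for splitting a block

The idea of splitting a block that is far from a literal, and test (i) below, come from [LCS+19]. Test (ii) replaces their call to a uniform junta tester. A case distinction on the empty Fourier coefficient, like the one in our proof, appears in the quantum tester of [Bel19].

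An *attempt* on a block $(B,z)$ draws a uniform $A\subseteq B$, puts $A'=B\setminus A$, and runs both of the following tests.

- (i) Check whether $f(z^{(A)})=f(z^{(A')})$. If so, this common value differs from $f(y)$ for one $y\in\{z,z^{(B)}\}$, and then $(A,y)$ and $(A',y)$ are blocks.
- (ii) Draw uniform $P\subseteq A$ and $Q\subseteq A'$, probe each independently, and check whether both probes are positive.

If either check holds, the attempt *succeeds* and yields two disjoint blocks inside $B$.

**Algorithm 2: Split$(R,x)$**

1. Start with the list consisting of the unmarked block $(R,x)$.
2. While the list has at most $k$ blocks and one is unmarked, *examine* the first unmarked block by making up to $q$ attempts on it. At the first success, replace it by the two new blocks, both unmarked. If no attempt succeeds, mark it.
3. Return the list.

Note that Split does not use $h$.

**Lemma 2.** Split returns $m$ disjoint blocks inside $R$, where $1\le m\le k+1$, after fewer than $2m$ examinations. If $m\le k$, all of them are marked. An examination of a block that is not special marks it with probability at most $1/r$.

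*Proof.* There are $m-1$ replacements and at most $m$ markings. Together with the stopping rule, this gives the first two claims. For the third, it suffices to show that an attempt on a non-special block succeeds with probability at least $1/256$, since $e^{-q/256}\le1/r$.

The pair queried in test (i) is a probe of $B$, and the test holds when that probe is not positive. By (1), this has probability at least $\pi(\emptyset)$. So we may assume $\pi(\emptyset)\le1/32$.

By (1), test (ii) holds with probability $\Pr[\,|S\cap P|\text{ and }|S'\cap Q|\text{ are odd}\,]$, where $S,S'\sim\pi$ are independent of each other and of $(A,P,Q)$. With probability at least

$$1-2\pi(\emptyset)-\sum_i\pi(\{i\})^2\ \ge\ 1-\frac1{16}-\frac78=\frac1{16},$$

the sets $S$ and $S'$ are nonempty and are not the same singleton. In that case, fix distinct $i\in S$ and $i'\in S'$. With probability $1/4$ we have $i\in A$ and $i'\in A'$. Given any such $A$, the two parities are independent fair bits. So test (ii) holds with probability at least $\frac1{16}\cdot\frac14\cdot\frac14=\frac1{256}$. ∎

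### 4.2 Subroutine for locating the literal

This subroutine is self-correction in the sense of [BLR93]. Repeated probes are used to locate a literal in [Bsh19, Zha19], and several bits are decoded jointly in [Zha-r].

**Algorithm 3: FindLabel$(B,z)$**

1. Repeat $q$ times: draw a uniform $W\subseteq[r]$ and probe $B\cap h^{-1}(W)$. If the probe is positive, give a point to every label in $W$. Otherwise give a point to every label outside $W$.
2. Let $j$ be a label with the most points. Probe $B\cap h^{-1}(j)$ a total of $q$ times. Return $j$ if one of these probes is positive, and fail otherwise.

**Lemma 3.** Fix any $h$. If FindLabel returns $j$, then $h^{-1}(j)$ contains a relevant variable. On a special block with leader $\ell$, it returns $h(\ell)$ with probability at least $1-1/r$.

*Proof.* The positive probe in step 2 proves the first claim.

Call a probe of $P$ *truthful* if it is positive exactly when $\ell\in P$. On a special block, (1) shows that a probe of any set is truthful with probability at least $7/8$. So in each repetition $h(\ell)$ scores with probability at least $7/8$. Any other label scores only if it lies on the same side of $W$ as $h(\ell)$ or the probe is untruthful. This has probability at most $1/2+1/8=5/8$.

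By Hoeffding's inequality and a union bound, except with probability $re^{-q/32}$, the label $h(\ell)$ gets more than $3q/4$ points and every other label gets fewer. Step 2 then fails with probability at most $8^{-q}$. Finally, $re^{-q/32}+8^{-q}\le1/r$. ∎

## 5 Analysis of the Algorithm

In any run, the rounds before the last one return at most $k$ blocks in total, and the last returns at most $k+1$. By Lemma 2,

$$\text{every run has at most }4K\text{ examinations and at most }2K\text{ calls to FindLabel.}\tag{2}$$

### 5.1 Correctness Analysis of the Algorithm

We begin with a standard consequence of Shearer's entropy argument [CGFS86]; see also [GLSS15].

**Lemma 4.** Let $R$ be a uniform subset of $V\subseteq[n]$, and let $Y$ be a random variable, possibly dependent on $R$, with at most $M$ values. Let $E\subseteq V$ be independent of $(R,Y)$ and contain each element independently with probability $\rho$. Let $Y^*$ have the law of $Y$ and be independent of $(E,R)$. Then

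$$d\big((E,R\cap E,Y),\ (E,R\cap E,Y^*)\big)\le\sqrt{\tfrac12\rho\ln M}.$$

*Proof.* Write $\mathrm{MI}$ for mutual information. For $i\in V$, let $R_i$ indicate whether $i\in R$, and put $c_i=\ln2-H(R_i\mid Y,(R_j)_{j<i})$. By the chain rule, $\sum_{i\in V}c_i=\mathrm{MI}(Y;R)\le\ln M$. Conditioning does not increase entropy, so for every fixed $F\subseteq V$,

$$\mathrm{MI}(Y;R\cap F)=\sum_{i\in F}\Big(\ln2-H\big(R_i\mid Y,(R_j)_{j\in F,\,j<i}\big)\Big)\le\sum_{i\in F}c_i .$$

Since $E$ is independent of $(R,Y)$, averaging over $F=E$ gives $\mathrm{MI}(Y;(E,R\cap E))\le\rho\ln M$. Now apply Pinsker's inequality. ∎

For $R\subseteq[n]$, define a random list $\Lambda(R)$ as follows. Draw $x\sim\mathcal D$. If $f(x)=f(x^{(R)})$, the list is empty. Otherwise it consists of the leaders of the blocks returned by Split$(R,x)$. Thus $\Lambda(R)$ lists at most $K$ distinct elements of $R$, and its law depends only on $R$.

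The next lemma is the main step. It compares one real round with one ideal round, *jointly with the entire labelling*.

**Lemma 5.** Fix a list $I$ of at most $k$ distinct coordinates, and let $h$ be uniform. Let $L=\Lambda(R)$, where $R$ is drawn as in step 2(a) with $J=h(I)$. Let $L^*=\Lambda(R^*)$, where $R^*$ is a uniform subset of $[n]\setminus I$ and $(R^*,L^*)$ is independent of $h$. Then

$$d\big((h,h(L)),\ (h,h(L^*))\big)\ \le\ \eta:=K\sqrt{\frac{\ln(r+1)}r}+\frac{K^2}r .$$

*Proof.* If $I$ is empty, the two laws coincide. Otherwise condition on the values of $h$ on $I$. This fixes $J$, which we now regard as a set, and $\delta\le K/r$. Put $V=[n]\setminus I$.

We generate $(h,R)$ in a different order. Draw independently

- a uniform set $R\subseteq V$;
- a set $E\subseteq V$ containing each element independently with probability $2\delta$;
- uniform maps $a:V\to[r]\setminus J$ and $b:V\to J$.

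Set $h=b$ on $E\setminus R$, and $h=a$ on the rest of $V$.

To check the joint law, note that different coordinates are independent. Each $i\in V$ lies in $E\setminus R$ with probability $\delta$, so $h(i)$ is uniform in $[r]$. If $h(i)\in J$, then $i\notin R$. Given any value of $h(i)$ outside $J$, we have $i\in R$ with probability $\frac{1/2}{1-\delta}$. This is exactly step 2(a).

Take $L^*$ independent of all these choices. Condition on $a$ and $b$, so that $h$ is a function of $(E,R\cap E)$. The list $Y=a(L)$ has at most $(r+1)^K$ possible values, and $(R,Y)$ is independent of $E$. The list $Y^*=a(L^*)$ is independent of $(E,R)$. It has the same law as $Y$, because $R$ and $R^*$ are both uniform in $V$. Lemma 4 with $\rho=2\delta$, averaged over $a$ and $b$, gives

$$d\big((h,a(L)),\ (h,a(L^*))\big)\le\sqrt{\delta K\ln(r+1)}\le K\sqrt{\frac{\ln(r+1)}r}.$$

Since $L\subseteq R$, we always have $a(L)=h(L)$. Also $a(L^*)=h(L^*)$ unless $L^*$ meets $E\setminus R$. By independence, that has probability at most $K\delta\le K^2/r$. ∎

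**Theorem 2.** If $f$ is $\epsilon$-far from every $k$-junta under $\mathcal D$, then Algorithm 1 rejects with probability at least $2/3$.

*Proof.* Define two sequences of lists. Both start empty, use fresh randomness at each step, and stay constant once their length exceeds $k$. Until then they evolve as follows.

- *Exact process:* $J_{t+1}=J_t\circ h(\Lambda(R))$, with $R$ drawn as in step 2(a) from $h$ and $J_t$.
- *Ideal process:* $I_{t+1}=I_t\circ\Lambda(R^*)$, with $R^*$ a uniform subset of $[n]\setminus I_t$.

The ideal process is independent of $h$.

*Step 1: the ideal process finds more than $k$ labels.* By Lemma 1, while $|I_t|\le k$ the list grows with probability at least $\epsilon$ at each step. The expected time until its length exceeds $k$ is therefore at most $K/\epsilon$. By Markov's inequality, $\Pr[|I_T|\le k]\le1/10$.

The entries of $I_T$ are distinct, and there are fewer than $2K$ of them. Two of them share a label with probability at most $2K^2/r$. So $h(I_T)$ has more than $k$ distinct entries except with probability $1/10+2K^2/r$.

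*Step 2: the exact process follows the ideal one.* Let $\Delta_t=d\big((h,J_t),(h,h(I_t))\big)$, so $\Delta_0=0$. Let $\Phi$ be the randomized map that takes a pair $(h,J)$, keeps $h$, and applies one step of the exact process to $J$. Then

$$\Delta_{t+1}\le d\big(\Phi(h,J_t),\ \Phi(h,h(I_t))\big)+d\big(\Phi(h,h(I_t)),\ (h,h(I_{t+1}))\big).$$

The first term is at most $\Delta_t$. To bound the second, condition on $I_t=I$, which leaves $h$ uniform. If $|I|>k$, both pairs equal $(h,h(I))$. Otherwise they are $(h,h(I)\circ h(L))$ and $(h,h(I)\circ h(L^*))$, with $L$ and $L^*$ as in Lemma 5. So the second term is at most $\eta$, and $\Delta_T\le T\eta$.

*Step 3: the algorithm follows the exact process.* Say that a *mistake* occurs if Split marks a non-special block, or if FindLabel is run on a special block and does not return the label of its leader. By Lemmas 2 and 3, each examination or call makes a mistake with probability at most $1/r$, given the past. By (2), a mistake occurs with probability at most $6K/r$.

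Run the algorithm and the exact process with the same $h$, and with the same randomness for steps 2(a)–(c) as long as their lists agree. If no mistake occurs, the algorithm either rejects in step 2(c) or reaches step 3 with $J=J_T$.

Combining the three steps, the algorithm accepts with probability at most

$$\frac1{10}+TK\sqrt{\frac{\ln(r+1)}r}+\frac{TK^2+2K^2+6K}r .$$

We have $K\le T/10$, $r=T^5$ and $T\ge20$, so $\ln(r+1)\le T$. The middle term is thus at most $1/10$, and the last is at most $1/T^2\le1/400$. The sum is less than $1/3$. ∎

**Lemma 6.** If $f$ is a $k$-junta, then Algorithm 1 always accepts.

*Proof.* A rejection in step 2(c) exhibits $k+1$ disjoint blocks. A rejection in step 3 exhibits $k+1$ disjoint sets $h^{-1}(j)$, each containing a relevant variable by Lemma 3. In both cases $f$ has more than $k$ relevant variables. ∎

### 5.2 Query Complexity Analysis of the Algorithm

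**Theorem 3.** Every run of Algorithm 1 makes $O(k\log k+k/\epsilon)$ queries.

*Proof.* Step 2(b) uses one sample and two evaluations per round. Each examination and each call to FindLabel uses $O(q)$ queries. By (2), the total is

$$O(T+Kq)=O\big(k/\epsilon+k\log(K/\epsilon)\big)=O(k\log k+k/\epsilon),$$

since $\ln(1/\epsilon)\le1/\epsilon$. ∎

Theorem 2, Lemma 6 and Theorem 3 together prove Theorem 1.

## 6 Conclusions

The query bound of [Bla09] holds under every distribution, still with one-sided error. The distribution enters the proof only through Lemma 1, and the reuse of the random labelling is justified by Lemma 5. The bound is optimal for small constant $\epsilon$. We leave open the optimal joint dependence on $k$ and $\epsilon$.

## Appendix: Standard identities and inequalities

**Parseval [O'D14].** For a real function $g$ on the subsets of $B$, let $\hat g(S)=\mathbb E_U[g(U)(-1)^{|S\cap U|}]$, where $U\subseteq B$ is uniform. For any two such functions, $\mathbb E_U[g(U)g'(U)]=\sum_S\hat g(S)\widehat{g'}(S)$.

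**Hoeffding [Hoe63].** Let $Z$ be the average of $q$ independent random variables in $[0,1]$, and let $s>0$. Each of the events $Z\ge\mathbb EZ+s$ and $Z\le\mathbb EZ-s$ has probability at most $e^{-2qs^2}$.

**Entropy and Pinsker [CT06].** Entropy is measured with natural logarithms. We use the chain rule, the fact that conditioning does not increase entropy, and $\mathrm{MI}(Y;Z)=H(Z)-H(Z\mid Y)\le H(Y)$. If $Y^*$ has the law of $Y$ and is independent of $Z$, Pinsker's inequality gives $d((Z,Y),(Z,Y^*))\le\sqrt{\mathrm{MI}(Y;Z)/2}$.

**Total variation.** The distance $d$ satisfies the triangle inequality and $d(Y,Y')\le\Pr[Y\ne Y']$. It does not increase when the same randomized map is applied to both arguments. It is at most the average of the conditional distances given any common random variable.
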